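\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Knight--Walras Equilibria via Finite Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei\ss ner and Riedel showed that equilibria with free disposal exist when net trades are priced by a relevant sublinear expectation on a finite state space. We give a three--step proof of their theorem for finitely many agents with strictly positive endowments and continuous, quasi--concave utilities. These hypotheses are weaker than the original ones. Demand is replaced by an explicit continuous mixture of finitely many consumption plans. The proof needs only a finite subcover and one application of Brouwer's theorem on the price simplex. It uses no set--valued analysis, no truncation of the economy, and no priors.
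\end{abstract}

\medskip
{\footnotesize\noindent{\it Key words and phrases:} Knightian Uncertainty, Sublinear Prices, Existence of Equilibrium\\
{\it JEL subject classification: C62, D51, D81}}

\section{Introduction}

When a market does not know the probabilities of future states, it may charge for a trade the largest of several expected values. Prices are then sublinear. Bei\ss ner and Riedel (2016) call the resulting competitive outcome a \emph{Knight--Walras equilibrium}, and their main theorem states that such an equilibrium exists.\footnote{The journal version is Beissner and Riedel (2019). All statements, numbers and comparisons below refer to the 2016 text; we have not consulted the proof in the journal version.}

As they point out, the difficulty is that demand can be set--valued. Their proof truncates the economy, shows that the budget correspondence is upper and lower hemicontinuous, and applies Berge's maximum theorem to the consumers and to two auctioneers, who choose a state price and a prior. Kakutani's theorem gives a fixed point, and a last step removes the truncation.

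We prove the theorem without forming demand at all. If there is no equilibrium, then every feasible and affordable allocation is rejected by some agent in favor of a better plan that leaves slack in her budget. By compactness, one finite menu of plans accounts for all these rejections. On a finite menu, a simple formula gives each agent an affordable plan that depends continuously on the price and that no such rejection can upset. Brouwer's theorem yields a price at which these plans are feasible, a contradiction.

The model and the equilibrium concept are those of Bei\ss ner and Riedel: finitely many states and agents, strictly positive endowments, a relevant sublinear expectation, and free disposal. Utilities only have to be continuous and quasi--concave. The original hypotheses of concavity, monotonicity and local non--satiation are not used.

The closest predecessor in method is Geanakoplos (2003), who treats linear prices. He applies Brouwer's theorem on the price simplex, allows for set--valued demand, and replaces optimization by satisficing. The idea that agents need not optimize inside the fixed point map is thus his. His map is defined through a correspondence of satisficing plans and a perturbed optimization problem, whereas ours is a finite formula. The short proof of Tonin (2018) starts from a continuous excess demand function, so set--valued demand does not arise there. Mixing finitely many points with continuous weights is the device of Browder (1968). Covering non--equilibria by finitely many robust deviations, which are then compared by payoff, is familiar from discontinuous games; see Reny (1999) and McLennan, Monteiro, and Tourky (2011). Our price adjustment is the textbook adaptation of the map of Nash (1951). What we add is the explicit rule for choosing from a ranked menu, and the observation that with it these devices prove the whole theorem.

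Section 2 recalls the model. Section 3 states the theorem and explains the method. Section 4 discusses market clearing, and Section 5 concludes. The Appendix contains the complete existence proof.

\section{Knight--Walras Equilibrium}

\subsection{Expectations and State Prices}

Let $\Omega$ be a finite nonempty set of states, $\XX=\RR^\Omega$, and $\XX_+$ its nonnegative orthant. Products, inequalities and positive parts $X^+$ are taken state by state. A \emph{Knightian expectation} is a map $\EE:\XX\to\RR$ that is
\begin{enumerate}
\item constant preserving: $\EE a=a$ for $a\in\RR$,
\item monotone: $\EE X\le \EE Y$ if $X\le Y$,
\item subadditive: $\EE[X+Y]\le \EE X+\EE Y$,
\item positively homogeneous: $\EE[\lambda X]=\lambda\,\EE X$ for $\lambda>0$,
\item relevant: $\EE[-X]<0$ for $X\in\XX_+\setminus\{0\}$.
\end{enumerate}
One may think of $\EE X=\max_{P\in\PP}E^PX$ for a compact set $\PP$ of priors with full support, but we work with the axioms directly.

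By 3 and 4, $\EE$ is convex. It is continuous, since $X\le Y+\|X-Y\|_\infty$ and 1--3 give $\EE X\le\EE Y+\|X-Y\|_\infty$. Finally, $0=\EE 0\le \EE X+\EE[-X]$ and relevance give
\begin{equation}\label{pos}
\EE X>0\qquad\text{for all }X\in\XX_+\setminus\{0\}.
\end{equation}
A \emph{state price} is an element $\psi\in\XX_+$. We shall find one in the simplex $\Delta=\{\psi\in\XX_+:\sum_\omega\psi_\omega=1\}$.

\subsection{The Economy}

There are $I\ge1$ agents. Agent $i$ has an endowment $e^i\in\XX_+$ and a utility function $U^i:\XX_+\to\RR$. At the state price $\psi$, the net cost of a plan $d\in\XX_+$ and the budget set are
\[
b^i(\psi,d)=\EE\big[\psi(d-e^i)\big],\qquad
\BB(\psi,e^i)=\{d\in\XX_+: b^i(\psi,d)\le0\}.
\]
The function $b^i$ is jointly continuous, and convex in $d$. In particular, the budget set is convex. It contains $e^i$.

\begin{defi}[Bei\ss ner and Riedel]\label{KW}
A state price $\psi$ and an allocation $c=(c^1,\ldots,c^I)\in\XX_+^I$ form a \emph{Knight--Walras equilibrium} if
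\begin{enumerate}
\item $c$ is feasible: $\sum_i(c^i-e^i)\le0$,
\item every $c^i$ belongs to $\BB(\psi,e^i)$ and maximizes $U^i$ on this set.
\end{enumerate}
\end{defi}

\section{Existence of Knight--Walras Equilibria}

\begin{as}\label{A}
For every agent $i$, we have $e^i_\omega>0$ in all states $\omega$, and $U^i$ is continuous and quasi--concave (the sets $\{d\in\XX_+:U^i(d)\ge a\}$ are convex).
\end{as}

\begin{thm}\label{MAIN}
If $\EE$ is a Knightian expectation and Assumption \ref{A} holds, there is a Knight--Walras equilibrium $(\psi,c)$ with $\psi\in\Delta$.
\end{thm}

Concave functions are quasi--concave, so this contains Theorem 1 of Bei\ss ner and Riedel (2016).

The proof rests on the following rule for choosing from a finite menu. An agent starts with her endowment and reads the menu from her worst plan to her best. She skips a plan that she cannot afford. She switches to a plan that leaves slack at least $\epsilon$ in her budget. If the slack lies between $0$ and $\epsilon$, she moves the corresponding fraction of the way towards it. The outcome is affordable and continuous in the price. After a full switch she only mixes in plans that are at least as good, so she ends up no worse off than with any plan on the menu that leaves slack $\epsilon$.

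This rule removes the main ingredients of the original proof. Its continuity is visible from the formula, so we need neither hemicontinuity nor the theorems of Berge and Kakutani. It is defined even when some state prices vanish and budget sets are unbounded, so nothing is truncated. The auctioneer who chooses a prior disappears for a separate reason. At a fixed point of the price adjustment, infeasibility would make the value of the aggregate net trade nonnegative \emph{in every state} and positive in some state. By \eqref{pos}, the budget constraints exclude this.

One could also shorten the original proof by quoting the social equilibrium theorem of Debreu (1952), or by fixing a prior and quoting the Gale--Nikaido--Debreu lemma (Debreu, 1956). In their usual form, both routes still truncate the economy and verify continuity properties of correspondences, and they leave the set--valued fixed point argument inside the quoted result. Apart from elementary compactness, the only result we quote is the theorem of Brouwer (1911): \emph{every continuous map $\Delta\to\Delta$ has a fixed point.}

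\section{Market Clearing and Arrow--Debreu Equilibrium}

Definition \ref{KW} allows for free disposal. With a linear expectation and locally non--satiated agents, only free goods are left over, and we recover the equilibrium of Arrow and Debreu (1954) for exchange economies.

\begin{cor}
Let Assumption \ref{A} hold, let every $U^i$ be locally non--satiated, and let the Knightian expectation $\EE$ be linear. Then the equilibrium of Theorem \ref{MAIN} satisfies $\psi\sum_i(c^i-e^i)=0$ in every state.
\end{cor}

\begin{proof}
If $b^i(\psi,c^i)<0$, all plans in $\XX_+$ near $c^i$ are affordable, and one of them is better. Hence all budgets bind. By linearity, $z=\sum_i(c^i-e^i)$ satisfies $\EE[\psi z]=0$. Since $\psi z\le0$, relevance gives $\psi z=0$.
\end{proof}

With sublinear prices, no proof can dispense with disposal, even for concave and strictly increasing utilities.\footnote{The proof of Corollary 1 in Bei\ss ner and Riedel (2016) infers exact market clearing from local non--satiation. Example \ref{ex} shows that this inference fails. Their existence theorem neither asserts nor uses it.}

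\begin{ex}\label{ex}
Let $\Omega=\{1,2\}$ and
\[
\EE X=\max_{2/5\le p\le3/5}\big(pX_1+(1-p)X_2\big)=\tfrac12(X_1+X_2)+\tfrac1{10}|X_1-X_2|.
\]
Two agents have $e^1=e^2=(1,1)$, $U^1(d)=4d_1+d_2$ and $U^2(d)=d_1+4d_2$. Suppose that an equilibrium satisfies $c^1+c^2=e^1+e^2$. Both state prices are positive, as otherwise no optimal plan exists. For $\xi=\psi(c^1-e^1)$, the budget constraints read $\EE\xi\le0$ and $\EE[-\xi]\le0$. Their sum gives $\xi_1=\xi_2$, and then they force $\xi=0$. So there is no trade. By symmetry we may assume $\psi_1\le\psi_2$. But then $d=(3/2,0)$ satisfies
\[
b^1(\psi,d)\le\psi_2\,\EE\big[(\tfrac12,-1)\big]=-\tfrac1{10}\psi_2<0
\quad\text{and}\quad U^1(d)=6>5=U^1(e^1),
\]
which contradicts optimality.
\end{ex}

\section{Conclusion}

In a finite economy with strictly positive endowments and continuous, quasi--concave utilities, the existence of Knight--Walras equilibria follows directly from Brouwer's theorem. Agents only have to do well against a finite menu, and they can do so continuously. The argument is the same for linear and for sublinear expectations.

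\appendix
\section{Existence}

\begin{proof}[Proof of Theorem \ref{MAIN}]
The set of candidates
\[
K=\Big\{(\psi,c)\in\Delta\times\XX_+^I:\ \sum_i(c^i-e^i)\le0,\ \ b^i(\psi,c^i)\le0\text{ for all }i\Big\}
\]
is closed, and it is bounded because $0\le c^i\le\sum_je^j$. Hence it is compact. Suppose that no point of $K$ is an equilibrium.

\begin{enumerate}
\item \textit{A finite menu:}
Let $(\psi,c)\in K$. Some agent $i$ has a plan $d\in\BB(\psi,e^i)$ with $U^i(d)>U^i(c^i)$. As $e^i$ is strictly positive, relevance gives $b^i(\psi,0)=\EE[-\psi e^i]<0$. By convexity, $b^i(\psi,td)<0$ for $0<t<1$, and by continuity, $U^i(td)>U^i(c^i)$ for $t$ near $1$. Replacing $d$ by $td$, we obtain
\begin{equation}\label{reject}
b^i(\psi,d)<-\epsilon\qquad\text{and}\qquad U^i(d)>U^i(c^i)
\end{equation}
for some $\epsilon>0$.

For fixed $(i,d,\epsilon)$, the points $(\psi,c)$ satisfying \eqref{reject} form an open subset of $K$. Finitely many of these sets cover $K$. Let $D\subset\XX_+$ be the finite set of their plans $d$, and from now on let $\epsilon>0$ be the smallest of their margins. Then \emph{every point of $K$ satisfies \eqref{reject} for some agent $i$ and some $d\in D$.}

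\item \textit{Continuous choice:}
Fix an agent $i$ and number the plans in $D$ so that $U^i(d_1)\le\dots\le U^i(d_m)$. For $\psi\in\Delta$, put $x_0=e^i$ and, for $k=1,\ldots,m$,
\[
x_k=(1-\theta_k)\,x_{k-1}+\theta_k\,d_k,\qquad
\theta_k=\min\Big\{1,\ \big(-b^i(\psi,d_k)/\epsilon\big)^+\Big\}.
\]
Define $x^i(\psi)=x_m$. This is a continuous function of $\psi$. The budget set is convex, contains $x_0$, and contains $d_k$ whenever $\theta_k>0$. Hence $x^i(\psi)\in\BB(\psi,e^i)$.

If $b^i(\psi,d_k)<-\epsilon$, then $x_k=d_k$. In this case $x_m$ is a convex combination of $d_k,\ldots,d_m$, all of which have utility at least $U^i(d_k)$. By quasi--concavity, for all $\psi\in\Delta$ and $d\in D$,
\begin{equation}\label{accept}
b^i(\psi,d)<-\epsilon\quad\Longrightarrow\quad U^i(x^i(\psi))\ge U^i(d).
\end{equation}

\item \textit{Feasibility:}
Let $z(\psi)=\sum_i(x^i(\psi)-e^i)$. By Brouwer's theorem, the continuous map
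\[
\Delta\to\Delta,\qquad \psi\mapsto\frac{\psi+z(\psi)^+}{1+\sum_\omega z_\omega(\psi)^+}
\]
has a fixed point $\psi$. Write $z=z(\psi)$ and $\lambda=\sum_\omega z_\omega^+$. The fixed point equation says that $z^+=\lambda\psi$. If $\lambda>0$, then $\psi z=z^+z/\lambda=(z^+)^2/\lambda$ lies in $\XX_+\setminus\{0\}$. Now \eqref{pos}, subadditivity and the budget constraints give
\[
0<\EE[\psi z]\le\sum_i b^i(\psi,x^i(\psi))\le0,
\]
which is impossible. So $\lambda=0$, that is, $z\le0$.
\end{enumerate}

At this price, the allocation $c^i=x^i(\psi)$ is feasible and affordable, so $(\psi,c)\in K$. By step 1 it satisfies \eqref{reject} for some $i$ and some $d\in D$. This contradicts \eqref{accept}.
\end{proof}

\section*{References}
\begingroup
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt \parsep=0pt}
\item \textsc{Arrow, K.\,J., and G. Debreu} (1954): ``Existence of an Equilibrium for a Competitive Economy,'' \emph{Econometrica}, 22, 265--290.
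\item \textsc{Bei\ss ner, P., and F. Riedel} (2016): ``Knight--Walras Equilibria,'' arXiv:1605.04385.
\item \textsc{Beissner, P., and F. Riedel} (2019): ``Equilibria under Knightian Price Uncertainty,'' \emph{Econometrica}, 87, 37--64.
\item \textsc{Brouwer, L.\,E.\,J.} (1911): ``\"Uber Abbildung von Mannigfaltigkeiten,'' \emph{Mathematische Annalen}, 71, 97--115.
\item \textsc{Browder, F.\,E.} (1968): ``The Fixed Point Theory of Multi-valued Mappings in Topological Vector Spaces,'' \emph{Mathematische Annalen}, 177, 283--301.
\item \textsc{Debreu, G.} (1952): ``A Social Equilibrium Existence Theorem,'' \emph{Proceedings of the National Academy of Sciences}, 38, 886--893.
\item \textsc{Debreu, G.} (1956): ``Market Equilibrium,'' \emph{Proceedings of the National Academy of Sciences}, 42, 876--878.
\item \textsc{Geanakoplos, J.} (2003): ``Nash and Walras Equilibrium via Brouwer,'' \emph{Economic Theory}, 21, 585--603.
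\item \textsc{McLennan, A., P.\,K. Monteiro, and R. Tourky} (2011): ``Games with Discontinuous Payoffs: A Strengthening of Reny's Existence Theorem,'' \emph{Econometrica}, 79, 1643--1664.
\item \textsc{Nash, J.} (1951): ``Non-Cooperative Games,'' \emph{Annals of Mathematics}, 54, 286--295.
\item \textsc{Reny, P.\,J.} (1999): ``On the Existence of Pure and Mixed Strategy Nash Equilibria in Discontinuous Games,'' \emph{Econometrica}, 67, 1029--1056.
\item \textsc{Tonin, S.} (2018): ``Existence of Equilibrium Prices: A Pedagogical Proof,'' arXiv:1808.03129.
\end{list}
\endgroup

\end{document}
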